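# Admission Control Recovers a Gain-Independent Fraction of the Social Optimum in Energy-Efficient Power Control Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the noncooperative and cooperative solutions of the bits-per-Joule power control game are compared for any number of users, arbitrary interference gains, and the self-interference of Rake receivers. The utility counts transmit power only, and the efficiency function has decreasing elasticity. The Nash equilibrium alone can retain a vanishing fraction of the social optimum. It is shown that, when power limits do not bind, some subset of users playing selfishly attains a fraction of the maximum weighted sum of utilities that depends only on the efficiency function and on the self-interference. For the standard efficiency function with 100-bit packets and no self-interference, this fraction is 0.890. The best possible fraction is at most about 0.928. The latter value is the exact worst case in the wideband limit, where the power limit keeps each single interferer far below the noise floor. The conjecture that the social optimum balances the signal-to-interference-plus-noise ratios (SINRs) is shown to fail in its exact form. However, in the same 100-bit setting without power limits, the active users of every social optimum lie within 0.72 dB of one another, and a common SINR on a suitable subset attains 97.4% of the optimum.

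## I. Introduction

Battery-powered terminals are often better served by maximizing bits per Joule than bits per second. Letting each terminal do so on its own gives a simple and scalable form of power control. The basic question about this approach is how much it loses against a central controller that chooses all the powers.

The corresponding game is introduced in [1], and its equilibrium is improved by pricing in [2]. In [3], the equilibrium of a large single-cell network is compared with the best SINR-balanced allocation, and the gap is found to be significant for the matched filter. Admission control for a single cell is proposed in [3], [4]. In [5], an SINR-balanced point is enforced through a repeated game and is shown to be Pareto-optimal under a convexity condition. User selection is added in [6]. For interference networks, the price of anarchy is studied numerically in [7], and a weighted sum of energy efficiencies is maximized by global optimization in [8].

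The starting point of this work is the study of impulse-radio ultrawideband (UWB) networks by Bacci, Luise, Poor and Tulino [9]. There, multipath produces self-interference (SI) in addition to multiple-access interference (MAI). The authors conjecture that the social optimum gives all users the same SINR. Using this conjecture, they show that the equilibrium is close to optimal when the processing gain is much larger than the number of users. We are not aware of an earlier bound against the unrestricted optimum that is uniform over loads and gains.

Our focus is on such a bound. Without some control of the load there is none, so we allow the network one decision: which users are admitted. The admitted users then choose their powers selfishly. For the utility and efficiency functions of Sect. II, we prove the following. The numbers refer to the standard efficiency function with 100-bit packets and no SI.

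- If power limits do not bind, admission control recovers at least 0.890 of the social optimum, for all gains and all priority weights (Theorem 1).
- The best such constant is at most about 0.928. This value is the exact worst case when each single interferer is negligible against the noise, even if the total interference is large and power limits bind (Theorems 2 and 3).
- Without power limits, the social optimum need not be SINR-balanced, but all its active users lie in a fixed window of 0.72 dB (Theorem 4 and Prop. 2).

The main tool is an inequality for Markov chains. It shows that the marginal harm done by a user is less than 1.28 times its own weighted utility, unless some set of users can profitably be switched off.

Some of the ideas have precedents. On–off power control is studied for the sum rate in [10]. That the simplest network can be the worst one is a theme of selfish routing [11]. Our rounding procedure is in the spirit of pipage rounding [12], and Theorem 2 uses the method of alterations [13].

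The paper is organized as follows. Sect. II states the problem and Sect. III describes the game. The equilibria are analyzed in Sect. IV and the social optimum in Sect. V. Sect. VI gives the algorithm and the values of the constants, and Sect. VII concludes. Proofs are in the appendices.

## II. Problem Statement

### A. Formulation

There are $K$ users with powers $p_k\in[0,\bar p]$. We write $\bar p=\infty$ when there is no power limit. As in [1], [9], the utility of user $k$ is

$$u_k(\mathbf p)=\frac DM R_k\frac{f(\gamma_k)}{p_k},\qquad u_k=0\ \text{ if }p_k=0. \tag{1}$$

Here $D$ and $M$ are the information and total bits per packet, $R_k$ is the rate, $\gamma_k$ is the SINR, and $f$ is the efficiency function. The following is assumed throughout.

**Assumption 1.** The function $f:[0,\infty)\to[0,1]$ has $f(0)=0$. On $(0,\infty)$ it is positive and has a positive continuous derivative. Its elasticity $\eta(\gamma)=\gamma f'(\gamma)/f(\gamma)$ is strictly decreasing, and $\eta_0=\eta(0^+)$ satisfies $3\le\eta_0<\infty$.

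Since $f$ is bounded, $\eta(\gamma)\to0$ as $\gamma\to\infty$. The *standard* efficiency function $f(\gamma)=(1-\mathrm e^{-\gamma/2})^M$ satisfies the assumption for $M\ge3$, with $\eta_0=M$.

Given weights $\xi_k\ge0$, not all zero, the welfare and the social optimum are

$$W(\mathbf p)=\sum_k\xi_ku_k(\mathbf p),\qquad W_{\rm opt}=\sup_{\mathbf p}W(\mathbf p).$$

The supremum is over all allowed power vectors, including those that silence some users.

### B. System Model

We use the SINR model of [9]:

$$\gamma_k=\frac{h_k^{\rm SP}p_k}{h_k^{\rm SI}p_k+J_k},\qquad J_k=\sigma^2+\sum_{j\ne k}h_{kj}^{\rm MAI}p_j, \tag{2}$$

with noise power $\sigma^2>0$. The gains $h_k^{\rm SP}>0$, $h_k^{\rm SI}\ge0$ and $h_{kj}^{\rm MAI}\ge0$ are otherwise arbitrary. The model thus covers any channel realization, any fixed Rake receivers and any number of access points. The signal-to-SI ratio is $\gamma_{0,k}=h_k^{\rm SP}/h_k^{\rm SI}\in(0,\infty]$.

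## III. The Noncooperative Power Control Game

Put $y_k=h_k^{\rm SP}p_k/J_k$, so that $\gamma_k=y_k/(1+y_k/\gamma_{0,k})$. Let $F_k(y)=f\big(y/(1+y/\gamma_{0,k})\big)$. Its elasticity

$$\eta_k(y)=\frac{yF_k'(y)}{F_k(y)}=\eta(\gamma)\Big(1-\frac{\gamma}{\gamma_{0,k}}\Big) \tag{3}$$

decreases strictly from $\eta_0$ to $0$. Hence, for $1\le s<3$, the function $F_k(y)/y^s$ increases up to the unique point $y_{k,s}$ where $\eta_k=s$, and decreases afterwards. Let $\gamma_{k,s}$ be the corresponding SINR. Then $\gamma_{k,1}$ is the selfish target found in [9]. Our bounds are expressed through

$$\theta_{k,s}=\frac{F_k(y_{k,1})/y_{k,1}^s}{F_k(y_{k,s})/y_{k,s}^s}\in(0,1], \tag{4}$$

which depends only on $f$, $s$ and $\gamma_{0,k}$.

The unconstrained best response of user $k$ is $b_k(\mathbf p)=y_{k,1}J_k/h_k^{\rm SP}$. Define the *normalized target* $x_k=y_k/y_{k,1}=p_k/b_k$. Then

$$u_k=\frac{c_k\,\varphi_k(x_k)}{J_k},\qquad \varphi_k(x)=\frac{F_k(xy_{k,1})}{xF_k(y_{k,1})},\qquad c_k=\frac{DR_kh_k^{\rm SP}F_k(y_{k,1})}{My_{k,1}}, \tag{5}$$

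with $\varphi_k(0)=0$. The function $\varphi_k$ is unimodal with maximum $\varphi_k(1)=1$, and (4) gives

$$\theta_{k,s}\,\varphi_k(x)\le x^{s-1}\qquad(x>0). \tag{6}$$

Let $G_{kj}=h_{kj}^{\rm MAI}y_{j,1}/h_j^{\rm SP}$ for $j\neq k$, let $G_{kk}=0$, and let $\mathbf X=\operatorname{diag}(\mathbf x)$. Then (2) becomes

$$\mathbf J=\sigma^2\mathbf 1+\mathbf{GXJ}. \tag{7}$$

Call $\mathbf x\ge0$ *feasible* if the spectral radius of $\mathbf{GX}$ is less than one. By the Perron–Frobenius theorem, this holds exactly when (7) has a positive solution, which is then $\mathbf J(\mathbf x)=\sigma^2\sum_{n\ge0}(\mathbf{GX})^n\mathbf 1$. Feasible vectors therefore correspond one-to-one to nonnegative power vectors. Lowering $\mathbf x$ preserves feasibility and does not increase $\mathbf J$.

For a set $S$ of admitted users, let $\mathcal G_S$ be the game in which each $k\in S$ maximizes $u_k$ and the others are silent. Its Nash equilibria are the solutions of $p_k=\min\{\bar p,b_k(\mathbf p)\}$, $k\in S$. Let $\mathbf 1_S$ be the indicator vector of $S$.

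**Prop. 1.** *If $\bar p=\infty$, then $\mathcal G_S$ has an equilibrium $\mathbf p^S$ exactly when $\mathbf 1_S$ is feasible. It is unique and has $\mathbf x=\mathbf 1_S$. If $\bar p<\infty$, then $\mathcal G_S$ always has a unique equilibrium $\mathbf p^S$. Moreover, $\mathbf p^S\le\hat{\mathbf p}$ for every $\hat{\mathbf p}$ supported on $S$ with $\hat p_k\ge\min\{\bar p,b_k(\hat{\mathbf p})\}$ for all $k\in S$.*

These facts are standard [9], [14] and are recalled in App. A-A. We write $W_{\rm adm}$ for the largest $W(\mathbf p^S)$ over the sets $S$ that have an equilibrium.

## IV. Analysis of the Nash Equilibrium

Let $\tau$ be the positive root of $\tau\tanh\tau=1$, and set

$$\kappa=\sinh^2\tau=2.2767\ldots \tag{8}$$

**Theorem 1.** *Let $\bar p=\infty$. For every power vector $\mathbf p$ and all weights, there is a set $S$ such that $\mathcal G_S$ has a unique equilibrium and*

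$$W(\mathbf p^S)\ge\sum_k\xi_k\,\theta_{k,\kappa}\,u_k(\mathbf p). \tag{9}$$

*In particular, $W_{\rm adm}\ge(\min_k\theta_{k,\kappa})\,W_{\rm opt}$. Furthermore, for every $\mathbf p$ there is a random admitted set $S$, not depending on the weights, with*

$$\mathbb E\,u_k(\mathbf p^S)\ge\theta_{k,\kappa}\,u_k(\mathbf p)\qquad\text{for every }k. \tag{10}$$

The proof is given in App. A-D. The theorem also holds for a finite $\bar p$ that exceeds the powers in the finitely many unconstrained equilibria, since these remain equilibria.

By (10), the guarantee covers every Pareto-optimal allocation, user by user. Here $\mathbb E\,u_k$ averages the utility (1) over the admission decisions, counting zero when $k$ is not admitted.

The key step is a comparison between small and large changes of the network. Fix a feasible $\mathbf x$ with support $A$, and define

$$P_{kj}=\frac{G_{kj}x_jJ_j}{J_k}\quad(k,j\in A),\qquad \mathbf Z=(\mathbf I-\mathbf P)^{-1}. \tag{11}$$

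Thus $P_{kj}$ is the share of $J_k$ that is due to user $j$. Row $k$ of $\mathbf P$ sums to $1-\sigma^2/J_k<1$. We view $\mathbf P$ as a Markov chain that is killed with the remaining probability. For $T\subseteq A$ and $k\in A\setminus T$, let $\pi_k(T)<1$ be the probability that the chain started at $k$ ever visits $T$. Given numbers $v_k>0$, $k\in A$, put

$$m_j=\frac1{v_j}\sum_{k\in A}v_kZ_{kj},\qquad \Delta(T)=\sum_{k\in A\setminus T}\frac{v_k\,\pi_k(T)}{1-\pi_k(T)}-\sum_{k\in T}v_k. \tag{12}$$

**Lemma 1.** *Let $\Phi(\mathbf x)=\sum_kw_k\psi_k(x_k)/J_k(\mathbf x)$, where $\psi_k(0)=0$, $\psi_k$ is positive and differentiable on $(0,\infty)$, and $w_k>0$ on $A$. Let $v_k$ be the $k$th summand. Setting $x_k=0$ for all $k\in T$ changes $\Phi$ by exactly $\Delta(T)$. For $j\in A$,*

$$x_j\frac{\partial\Phi}{\partial x_j}=v_j\Big(1+\frac{x_j\psi_j'(x_j)}{\psi_j(x_j)}-m_j\Big). \tag{13}$$

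So $m_j-1$ is the marginal harm done by user $j$, relative to its own contribution. It includes all the reactions of the other users, which can be arbitrarily large. The next lemma bounds it whenever no removal is profitable.

**Lemma 2.** *Fix $j\in A$, and let $T_t=\{k\in A\setminus\{j\}:\pi_k(\{j\})>t\}$. If $\Delta(\{j\})\le0$ and $\Delta(T_t)\le0$ for all $t\in[0,1)$, then $1\le m_j<\kappa$.*

The two lemmas are proved in App. A-B and App. A-C.

We next allow the power limit to bind. Let $\varepsilon>0$ be any number such that

$$h_{kj}^{\rm MAI}\,\bar p\le\varepsilon\,\sigma^2\qquad\text{for all }k\ne j. \tag{14}$$

A small $\varepsilon$ means that each single transmitter is far below the noise floor at the other users' receivers, as is intended in UWB systems. The total interference is not restricted.

**Theorem 2.** *Let $\bar p<\infty$. For every $\mathbf p\in[0,\bar p]^K$ there is a random admitted set $S$ such that, for every $k$,*

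$$\mathbb E\,u_k(\mathbf p^S)\ge\theta_{k,2}\,\max\Big\{\frac14,\ 1-\frac54\big((\eta_0+1)^2\varepsilon\big)^{1/3}\Big\}\,u_k(\mathbf p). \tag{15}$$

The error term in (15) is crude, but the limit $\theta_{k,2}$ is exact. In the next statement all users have the same signal-to-SI ratio $\gamma_0$, and the index $k$ is dropped from $y_{k,s}$ and $\theta_{k,s}$.

**Theorem 3.** *Fix $\gamma_0\in(0,\infty]$. Consider $K=\lceil N/y_2\rceil$ users with equal rates and weights, and with $h_k^{\rm SP}=1$, $h_k^{\rm SI}=1/\gamma_0$ and $h_{kj}^{\rm MAI}=1/N$. Let $N\to\infty$.*

1. *Both for $\bar p=\infty$ and for $\bar p=\sqrt N\sigma^2$, we have $\limsup W_{\rm adm}/W_{\rm opt}\le\theta_2$.*
2. *For $\bar p=\sqrt N\sigma^2$, the equilibrium with all users admitted has welfare $o(W_{\rm opt})$.*

*Consequently, the infimum of $W_{\rm adm}/W_{\rm opt}$ over all weights and all networks with common ratio $\gamma_0$ that satisfy (14) tends to $\theta_2$ as $\varepsilon\to0$.*

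Theorems 2 and 3 are proved in App. B-A and App. B-B. For $\gamma_0=\infty$, the network of Theorem 3 is the model of [9] with one path and processing gain $N$. In the wideband limit, therefore, no arrangement of gains is worse than a single symmetric cell.

## V. Social Optimum

We now turn to the SINR-balancing conjecture of [9]. Its exact form fails already for a single path.

**Prop. 2.** *Let $\bar p=\infty$, $h_k^{\rm SP}=h_k$, $h_k^{\rm SI}=0$, $h_{kj}^{\rm MAI}=h_j/N$ and $\xi_k>0$. At any maximizer of $W$, two active users with different values of $a_k=\xi_kR_kh_k$ have different SINRs. A maximizer exists, and all users are active at it if the other parameters are fixed and $N$ is large.*

An approximate form, however, holds for all gains and at every load.

**Theorem 4.** *Let $\bar p=\infty$ and $\xi_k>0$ for all $k$.*

1. *At every maximizer of $W$, each user is either silent or satisfies*
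$$\gamma_{k,\kappa}<\gamma_k\le\gamma_{k,1}. \tag{16}$$
2. *Let $x_k^\circ=\theta_{k,\kappa}^{1/(\kappa-1)}$. There is a power vector in which each user is silent or has $x_k=x_k^\circ$, and whose welfare is at least $\big(\min_k\varphi_k(x_k^\circ)\big)W_{\rm opt}$.*

The proofs are in App. B-C and App. B-D. Both the window (16) and the target $x_k^\circ$ depend only on $f$ and $\gamma_{0,k}$. If all users have the same $\gamma_{0,k}$, the allocation in part 2 is SINR-balanced on its active users.

## VI. Implementation and Numerical Results

### A. Implementation

The set in (9) can be constructed from $\mathbf p$. Let $w_k=\xi_kc_k$ and

$$\Psi(\mathbf x)=\sum_k\frac{w_k\,x_k^{\kappa-1}}{J_k(\mathbf x)}. \tag{17}$$

Below, $m_j$ and $\Delta$ are computed with $v_k$ equal to the current summands of $\Psi$.

*The Raise-or-Remove Algorithm*

1. Compute $\mathbf x$ from $\mathbf p$. Replace each $x_k$ by $\min\{x_k,1\}$, and by $0$ if $w_k=0$.
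2. If $\mathbf x=\mathbf 1_S$ for some $S$, admit $S$ and stop. Otherwise, pick $j$ with $0<x_j<1$.
3. Increase $x_j$ continuously as long as $x_j<1$ and $m_j<\kappa$.
4. If $x_j<1$, find $T$ with $\Delta(T)>0$ among $\{j\}$ and the sets $T_t$, and set $x_k=0$ on $T$.
5. Go to Step 2.

There are at most $2K$ rounds. Each needs a one-dimensional search and a comparison of at most $K$ sets.

The algorithm converts a given cooperative solution into an admission decision. Finding a good solution from scratch is hard for general gains, by a reduction of the type used in [15]. Given a graph, take $\bar p=\infty$, equal rates and weights, $h_k^{\rm SP}=1$ and no SI. Let $h_{kj}^{\rm MAI}$ be a constant at least $1/y_1$ on edges, and zero elsewhere. Then $\mathbf 1_S$ is feasible exactly when $S$ is independent, so $W_{\rm adm}$ is a fixed multiple of the independence number. For every $c>0$, that number is NP-hard to approximate within $K^{1-c}$ [16]. By Theorem 1, so is $W_{\rm opt}$.

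In the single-cell model of Prop. 2, by contrast, the best set is found by sorting. By (23) below, the best set of a given size consists of the users with the largest $a_k$. Rules of this kind appear in [3], [4], [6]. Theorem 1 shows that this rule is within the factor $\theta_\kappa$ of unrestricted cooperation.

### B. Numerical Results

Table I evaluates (3) and (4) for the standard efficiency function. For networks with common ratio $\gamma_0$ and no power limit, the worst value of $W_{\rm adm}/W_{\rm opt}$ lies between $\theta_\kappa$ and $\theta_2$.

**Table I.** SINR window and efficiency constants. The constants are truncated to three decimals.

| $M$ | $\gamma_0$ | Window (16), dB | $\theta_\kappa$ | $\theta_2$ |
|---|---|---|---|---|
| 100 | $\infty$ | 10.41 to 11.12 | 0.890 | 0.928 |
| 100 | 30 dB | 10.39 to 11.11 | 0.888 | 0.927 |
| 100 | 20 dB | 10.29 to 11.01 | 0.876 | 0.918 |
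| 100 | 10 dB | 8.74 to 9.25 | 0.652 | 0.757 |
| 1000 | $\infty$ | 12.14 to 12.61 | 0.926 | 0.951 |

In the first row, the window is less than 0.72 dB wide. The common target of Theorem 4 is then 10.73 dB, and $\varphi(x^\circ)>0.974$. The fourth row shows that strong SI makes selfish behavior more costly. By Theorem 3, this loss is real and is not an artifact of the lower bound.

Without SI, the loss vanishes for long packets. Differentiating (4) in $s$ gives $-\ln\theta_s=\int_1^s\ln(y_1/y_r)\,dr$. The equation $\eta(y_r)=r$ gives $y_r/2=\ln M+\ln\ln M-\ln r+o(1)$, uniformly for $r\in[1,\kappa]$. Hence, for $1<s\le\kappa$,

$$1-\theta_s\sim\frac{s\ln s-s+1}{\ln M}\qquad(M\to\infty).$$

The worst-case loss is therefore of exact order $1/\ln M$.

## VII. Conclusion

We have compared selfish and cooperative energy-efficient power control for arbitrary gains and loads. When power limits do not bind, the choice of the admitted users recovers a fraction of the social optimum that depends only on the efficiency function and the SI. The exact worst case has been found in the wideband limit. We have also shown that SINR balancing is not optimal, but that without power limits it holds within an explicit window among the active users.

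Some questions remain open. For unrestricted gains, we have located the best constant only between $\theta_\kappa$ and $\theta_2$. When power limits bind and single interferers are strong, our guarantee is only $\theta_2/4$. Utilities that include circuit power are not covered.

## Appendix A

### A. Proof of Prop. 1

For $\bar p=\infty$, the equilibrium condition is $\mathbf x=\mathbf 1_S$, and the claim follows from (7).

For $\bar p<\infty$, the map $\mathbf p\mapsto(\min\{\bar p,b_k(\mathbf p)\})_{k\in S}$ is positive, monotone and strictly scalable. Such a map has at most one fixed point [14, Theorem 1]. Its iterates from any $\hat{\mathbf p}$ as in the statement are nonincreasing, and by continuity they converge to a fixed point. The vector $\bar p\,\mathbf 1_S$ is one such $\hat{\mathbf p}$. ∎

### B. Proof of Lemma 1

For $k\in A\setminus T$, let $z_k=1-\pi_k(T)$. Conditioning on the first step of the chain gives

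$$z_k=\frac{\sigma^2}{J_k}+\sum_{i\in A\setminus T}P_{ki}z_i.$$

After multiplication by $J_k$, this says that the numbers $z_kJ_k$ solve (7) on $A\setminus T$ with the users of $T$ silent. That solution is unique. Hence the $k$th summand of $\Phi$ becomes $v_k/(1-\pi_k(T))$ for $k\in A\setminus T$, and zero for $k\in T$. The total change is $\Delta(T)$.

Next, let $d_k=(x_j/J_k)\,\partial J_k/\partial x_j$. Differentiating (7) gives $d_k=P_{kj}+\sum_iP_{ki}d_i$. Thus $d_k=(\mathbf{ZP})_{kj}=(\mathbf Z-\mathbf I)_{kj}$, and $\sum_kv_kd_k=v_j(m_j-1)$. This proves (13). ∎

### C. Proof of Lemma 2

Scale the $v_k$ so that $v_j=1$. Write $m=m_j$ and $\pi_k=\pi_k(\{j\})$, and let

$$V(t)=\sum_{k\in T_t}v_k,\qquad r=\sum_{k\ne j}P_{jk}\pi_k.$$

Since $P_{jj}=0$, the number $r<1$ is the probability of returning to $j$. The entry $Z_{kj}$ is the expected number of visits to $j$ starting from $k$. Therefore $Z_{jj}=1/(1-r)$, and $Z_{kj}=\pi_k/(1-r)$ for $k\neq j$. It follows that

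$$m(1-r)=1+\sum_{k\ne j}v_k\pi_k=1+\int_0^1V(t)\,dt. \tag{18}$$

In particular, $m\ge1$.

*Removing user $j$.* We have $\pi/(1-\pi)=\int_0^\pi(1-t)^{-2}dt$. So $\Delta(\{j\})\le0$ reads $\int_0^1V(t)(1-t)^{-2}dt\le1$. With $\omega(t)=(1-t)^{-2}-1$, this is

$$\int_0^1V\,dt\le1-\int_0^1\omega V\,dt. \tag{19}$$

*Removing the set $T_t$.* Keep only the term $k=j$ in the first sum of $\Delta(T_t)$. Then $\Delta(T_t)\le0$ gives $\pi_j(T_t)/(1-\pi_j(T_t))\le V(t)$. Since $\sum_{k\in T_t}P_{jk}\le\pi_j(T_t)$, we obtain

$$r=\int_0^1\sum_{k\in T_t}P_{jk}\,dt\le\int_0^1\frac{V}{1+V}\,dt. \tag{20}$$

*Combining the bounds.* From (18)–(20),

$$m\le2+\int_0^1\Big(\frac{mV}{1+V}-\omega V\Big)dt.$$

For $\omega>0$, the maximum of the integrand over $V\ge0$ is $(\sqrt m-\sqrt\omega)_+^2$. It is attained only at $V=(\sqrt{m/\omega}-1)_+$. This value tends to infinity as $t\to0$, whereas $V(t)$ is bounded. Hence, with strict inequality,

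$$m<2+\int_0^1\big(\sqrt m-\sqrt{\omega(t)}\big)_+^2\,dt. \tag{21}$$

Substitute $1-t=\cos\alpha$, so that $\sqrt\omega=\tan\alpha$. The integrand is supported on $[0,\alpha_0]$, where $\alpha_0=\arctan\sqrt m$. The integral equals

$$\begin{aligned}\int_0^{\alpha_0}(\sqrt m-\tan\alpha)^2\sin\alpha\,d\alpha
&=m(1-\cos\alpha_0)-2\sqrt m\,\big(\operatorname{arsinh}\sqrt m-\sin\alpha_0\big)+\sec\alpha_0+\cos\alpha_0-2\\
&=m-2+2\sqrt{1+m}-2\sqrt m\,\operatorname{arsinh}\sqrt m.\end{aligned}$$

Thus (21) becomes $\sqrt m\operatorname{arsinh}\sqrt m<\sqrt{1+m}$. Writing $\sqrt m=\sinh\tau'$, this is $\tau'\tanh\tau'<1$. Hence $\tau'<\tau$ and $m<\kappa$. ∎

### D. Proof of Theorem 1

We first analyze the algorithm.

**Lemma 3.** *Let $\mathbf G$ be any nonnegative matrix with zero diagonal, let $w_k\ge0$, and let $\mathbf x\in[0,1]^K$ be feasible. Then there is a set $S$ such that $\mathbf 1_S$ is feasible and $\Psi(\mathbf 1_S)\ge\Psi(\mathbf x)$.*

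*Proof.* Silencing the users with $w_k=0$ does not decrease $\Psi$. We then run Steps 2–5.

In Step 3, (13) gives $x_j\,\partial\Psi/\partial x_j=v_j(\kappa-m_j)>0$, so $\Psi$ increases. To see that feasibility is never lost, note that $\mathbf P$ is diagonally similar to the principal submatrix $(\mathbf{GX})_A$. By Cramer's rule,

$$m_j\ge Z_{jj}=\frac{\det\big(\mathbf I-(\mathbf{GX})_{A\setminus\{j\}}\big)}{\det\big(\mathbf I-(\mathbf{GX})_A\big)}.$$

The numerator is positive and does not depend on $x_j$. If the spectral radius approaches one as $x_j$ grows, the denominator tends to zero by the Perron–Frobenius theorem. Since $m_j$ is continuous, it reaches $\kappa$ strictly before this happens.

If Step 3 ends with $x_j<1$, then $m_j\ge\kappa$. By Lemma 2, one of the sets in Step 4 has $\Delta(T)>0$, and this set is necessarily nonempty. By Lemma 1, removing it increases $\Psi$. It also preserves feasibility.

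Each round raises a user to one or removes at least one user. Each of these happens at most once per user, so the algorithm stops within $2K$ rounds. ∎

Now let $\mathbf x$ correspond to $\mathbf p$, and put $x_k'=\min\{x_k,1\}$ and $w_k=\xi_kc_k$. Then $\mathbf x'$ is feasible and $\mathbf J(\mathbf x')\le\mathbf J(\mathbf x)$. By (6) and $\varphi_k\le1$, we have $\theta_{k,\kappa}\varphi_k(x_k)\le(x_k')^{\kappa-1}$. With $S$ from Lemma 3, (5) and Prop. 1 give

$$\sum_k\xi_k\theta_{k,\kappa}u_k(\mathbf p)\le\Psi(\mathbf x')\le\Psi(\mathbf 1_S)=W(\mathbf p^S).$$

This is (9).

For (10), consider the finite zero-sum game in which the maximizer picks a set $S$ with $\mathbf 1_S$ feasible and the minimizer picks a user $k$. The payoff is $u_k(\mathbf p^S)-\theta_{k,\kappa}u_k(\mathbf p)$. By (9), the maximizer has a reply with nonnegative payoff to every mixed strategy $\boldsymbol\xi$. The minimax theorem then gives a distribution of $S$ with nonnegative expected payoff against every $k$. ∎

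## Appendix B

### A. Proof of Theorem 2

Write $b_k=b_k(\mathbf p)$ and $J_k=J_k(\mathbf p)$. Let $\beta_k=\min\{\bar p,b_k\}$ be the best response to $\mathbf p$, and let $\tilde u_k$ be the utility it yields against $\mathbf p$. Put $z_k=\min\{1,p_k/\beta_k\}$. We claim that

$$z_k\tilde u_k\ge\theta_{k,2}\,u_k(\mathbf p). \tag{22}$$

This is clear if $p_k=0$ or $p_k\ge\beta_k$. Otherwise, let $x=p_k/b_k$ and $\tilde x=\beta_k/b_k$, so that $0<x<\tilde x\le1$. By (5), the claim is $g(\tilde x)\ge\theta_{k,2}\,g(x)$, where $g(x)=\varphi_k(x)/x$. The function $g$ is unimodal, with maximum $1/\theta_{k,2}$ and $g(1)=1$. If $\tilde x$ lies to the left of the peak, then $g(\tilde x)\ge g(x)$. If not, then $g(\tilde x)\ge1\ge\theta_{k,2}\,g(x)$. This proves (22).

Fix $\lambda\in(0,1]$ and $\delta\ge0$. Let $\chi_k$ be independent Bernoulli variables with means $\lambda z_k/(1+\delta)$, and define

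$$\hat p_k=\chi_k\min\{\bar p,(1+\delta)b_k\},\qquad S=\{k:\chi_k=1,\ J_k(\hat{\mathbf p})\le(1+\delta)J_k\}.$$

Then $\mathbb E\,\hat p_k\le\lambda z_k\beta_k\le\lambda p_k$.

The restriction of $\hat{\mathbf p}$ to $S$ satisfies the hypothesis of Prop. 1. Hence $J_k(\mathbf p^S)\le(1+\delta)J_k$ for $k\in S$. At equilibrium, user $k\in S$ does at least as well as it would by transmitting $\beta_k$. Since $F_k$ is increasing with elasticity at most $\eta_0$, this gives $u_k(\mathbf p^S)\ge(1+\delta)^{-\eta_0}\tilde u_k$.

The variable $J_k(\hat{\mathbf p})$ is independent of $\chi_k$. Using (22),

$$\mathbb E\,u_k(\mathbf p^S)\ge\lambda(1+\delta)^{-\eta_0-1}(1-q_k)\,\theta_{k,2}\,u_k(\mathbf p),\qquad q_k=\Pr\{J_k(\hat{\mathbf p})>(1+\delta)J_k\}.$$

First take $\lambda=1/2$ and $\delta=0$. Markov's inequality for $J_k(\hat{\mathbf p})-\sigma^2$ gives $q_k\le1/2$. This yields the factor $1/4$.

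Next take $\lambda=1$ and $\delta>0$. Then $\mathbb E\,J_k(\hat{\mathbf p})\le J_k$, and by (14),

$$\operatorname{Var}J_k(\hat{\mathbf p})\le\sum_{j\ne k}(h_{kj}^{\rm MAI})^2\,\bar p\,p_j\le\varepsilon\sigma^2(J_k-\sigma^2)\le\frac{\varepsilon J_k^2}{4}.$$

Chebyshev's inequality gives $q_k\le\varepsilon/(4\delta^2)$. The factor is therefore at least $1-(\eta_0+1)\delta-\varepsilon/(4\delta^2)$. Choosing $\delta=(\varepsilon/(\eta_0+1))^{1/3}$ gives the second term in (15). ∎

### B. Proof of Theorem 3

Normalize $\xi_kDR_k/M=1$. Suppose that $n$ users are active with a common value $y$. Each then transmits $y\sigma^2/(1-(n-1)y/N)$, and the welfare is

$$W(n,y)=\frac{nF(y)}{\sigma^2y}\Big(1-\frac{(n-1)y}N\Big)\le\frac{NF(y)}{4\sigma^2y^2}\Big(1+\frac yN\Big)^2.$$

The inequality follows by maximizing over real $n$.

Take $y=y_2$ and $n=\lfloor N/(2y_2)\rfloor\le K$. The powers tend to $2y_2\sigma^2$, so they are allowed for large $N$. Thus

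$$W_{\rm opt}\ge(1+o(1))\frac{NF(y_2)}{4\sigma^2y_2^2}.$$

By uniqueness, every equilibrium $\mathbf p^S$ is symmetric on $S$. There are two cases.

- The admitted users reach $y_1$. The welfare is then at most $(1+o(1))NF(y_1)/(4\sigma^2y_1^2)$, uniformly in $S$.
- They all transmit $\bar p=\sqrt N\sigma^2$. The welfare is then at most $K/\bar p=O(\sqrt N)$.

Together with (4), this proves part 1. If all users are admitted, then $(K-1)y_1/N\to y_1/y_2>1$, so the first case is impossible for large $N$. This proves part 2.

Finally, the networks with $\bar p=\sqrt N\sigma^2$ satisfy (14) with $\varepsilon=N^{-1/2}$. The infimum is therefore at most $\theta_2$ for every $\varepsilon>0$. Multiplying (15) by $\xi_k$ and summing gives the matching lower bound as $\varepsilon\to0$. ∎

### C. Proof of Prop. 2

Put $t_k=\gamma_k/(N+\gamma_k)$. Solving (2) gives $h_kp_k=N\sigma^2t_k/(1-\sum_it_i)$, and the attainable vectors $\mathbf t\ge0$ are those with $\sum_it_i<1$. Hence

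$$W=\frac{D}{MN\sigma^2}\Big(1-\sum_it_i\Big)\sum_ka_k\,H(t_k),\qquad H(t)=\frac1t\,f\Big(\frac{Nt}{1-t}\Big), \tag{23}$$

with $H(0)=0$. The function $H$ extends continuously to $[0,1]$, and $W$ vanishes when $\sum_it_i=1$. So a maximizer exists and has $\sum_it_i<1$.

For each active user $k$, the first-order condition is

$$a_kH'(t_k)\Big(1-\sum_it_i\Big)=\sum_ia_iH(t_i)>0.$$

Thus $a_kH'(t_k)$ is the same positive number for all active users. Equal SINRs therefore force equal $a_k$.

As $N\to\infty$ with the other parameters fixed, the choice $\mathbf x=\mathbf 1$ gives $W\to\sum_k\xi_kc_k/\sigma^2$. If user $j$ is silent, then $W\le\sum_{k\ne j}\xi_kc_k/\sigma^2$ by (5). Hence no user is silent at a maximizer when $N$ is large. ∎

### D. Proof of Theorem 4

For part 1, apply Lemma 1 with $w_k=\xi_kc_k$ and $\psi_k=\varphi_k$, so that $\Phi=W$. At a maximizer, $\Delta(T)\le0$ for every $T$. Lemma 2 then gives $1\le m_j<\kappa$ for each active $j$.

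Small changes of $x_j$ preserve feasibility, so $\partial W/\partial x_j=0$. The elasticity of $\varphi_j$ is $\eta_j-1$, and (13) gives $\eta_j(y_j)=m_j$. Since $\eta_j$ is strictly decreasing, (16) follows.

For part 2, take any $\mathbf p$ with normalized targets $\mathbf x$, and define

$$\mathbf G'=\mathbf G\operatorname{diag}(\mathbf x^\circ),\qquad x_k'=\min\{x_k/x_k^\circ,1\},\qquad w_k=\xi_kc_k\varphi_k(x_k^\circ).$$

Since $\mathbf G'\mathbf X'\le\mathbf{GX}$, the vector $\mathbf x'$ is feasible for $\mathbf G'$, and its interference is no larger. By (6),

$$\varphi_k(x_k)\le\min\{x_k^{\kappa-1}/\theta_{k,\kappa},\,1\}=(x_k')^{\kappa-1}.$$

Lemma 3, applied to $\mathbf G'$, gives a set $S$ with

$$\Psi(\mathbf 1_S)\ge\Psi(\mathbf x')\ge\sum_k\xi_k\varphi_k(x_k^\circ)\,u_k(\mathbf p).$$

The left-hand side is the welfare of the original network with targets $x_k^\circ$ on $S$ and zero elsewhere. There are finitely many sets $S$, so taking the supremum over $\mathbf p$ completes the proof. ∎
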